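# On the non-convergence of the best-response algorithm in symmetric routing games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study sequential best-response dynamics in a routing game over parallel links whose players are identical: they have the same demand, see the same latencies and may use every link. Convergence has been asserted in this case because the equilibrium solves a convex program. We show that it can fail. There is a fixed number of links such that, for every sufficiently large number of players, some smooth, increasing and convex cost function yields a symmetric game with an attracting best-response cycle. The unique Nash equilibrium of this game is locally asymptotically stable. The cycle survives small changes of the demands, under every round-robin order. The cost function is built for the purpose and depends on the number of players. The proof makes three waves, travelling around the ring of players, sustain one another by resonance.

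**Keywords:** Best response dynamics, routing games, identical players, periodic orbits, three-wave resonance

## 1. INTRODUCTION

When several autonomous agents split their traffic over shared links, the simplest protocol lets them re-optimize in turn. The Nash equilibrium predicts the outcome only if this protocol converges.

For parallel links, Orda *et al.* [9] proved that the equilibrium is unique, and that the protocol converges with two players and two links. Altman *et al.* [1] treated any number of players on two links with linear latencies, and Mertzios [7] treated two players with convex latencies. Brun, Prabhu and Seregina [2] reduced convergence to a bound on a joint spectral radius. They obtained the bound for two players and for linear latencies, and conjectured it in general.

One case is regarded as settled in the introduction of [2]. When all demands are equal, convergence is said to follow from the potential found by Cominetti *et al.* [3]. The convex program of [3] does characterize the equilibrium. However, its gradient gives the marginal costs only at profiles where all players route alike, and sequential play leaves these profiles at once.

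The negative results known to us concern other settings. Milchtaich [8] found best-response cycles for unsplittable traffic with player-specific costs. For continuous-time best responses on parallel links, Ghosh [4] obtains non-convergence with player-specific delays, and convergence for certain common power delays, some of them under equal demands. Harks [5] shows that a regularized Frank–Wolfe dynamics can be unstable on general networks, but is locally stable at interior rest points on parallel links.

**Contributions:** We show that the results of [2] cannot be extended to general convex costs even when the players are identical. For a fixed number of links and every large enough number of players, we construct a symmetric game satisfying the assumptions of [2] in which an open set of initial profiles is attracted to a cycle (Theorem 1). This refutes the assertion on equal demands, and with it Conjecture 1 of [2]. No choice of round-robin order restores convergence.

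Such an example cannot come from linearizing at the equilibrium. In a symmetric game the equilibrium is locally stable, except possibly for finitely many values of the demand (Proposition 1). We therefore construct the cycle directly. Resonant hyperbolic waves go back to Majda and Rosales [6], and sinusoidal resonating solutions to Pego [10]. The sign pattern that we use is that of the explosive three-wave instability of plasma physics [11]. We take only these ideas from those works, and prove all the estimates that we need.

Section 2 describes the game. Section 3 reduces the construction of a cycle to that of an oscillating price. Section 4 states the main result and constructs this price. Three technical proofs are given in the appendices.

## 2. PROBLEM STATEMENT

### 2.1 Notations

For a periodic sequence $g=(g_t)_{t\in\mathbb Z}$, let $\bar g$ be its mean. Set $\langle g,g'\rangle=\overline{gg'}$ and $\|g\|_p=(\overline{|g|^p})^{1/p}$. We write $g\equiv g'$ if $g-g'$ is constant, and $g_+=\max(g,0)$.

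With $K$ the number of players, define
$$(\tau g)_t=g_{t-1},\qquad \sigma=1+\tau+\dots+\tau^{K-1}.$$
Then $(1-\tau)\sigma=1-\tau^K$. The operator $\sigma$ multiplies a nonconstant character $e^{\mathrm i\omega t}$ by $\hat\sigma=(1-e^{-\mathrm iK\omega})/(1-e^{-\mathrm i\omega})$. Since $2-e^{-\mathrm i\omega}-e^{-\mathrm iK\omega}\ne0$, the operator $1+\sigma$ is invertible.

### 2.2 Non-cooperative routing game

There are $K$ players and $S$ parallel links. Player $u$ splits a demand $\lambda_u$ into flows $x_{u,j}\ge0$. The load $y_j=\sum_u x_{u,j}$ of link $j$ must be smaller than its capacity $r_j$. Its latency is $\ell_j(y_j)=\pi_j\phi(y_j/r_j)$, where $\pi_j>0$. Player $u$ minimizes $\sum_jx_{u,j}\ell_j(y_j)$. As in [2], we require the following.

**Assumption 1.** *The function $\phi:[0,1)\to[0,\infty)$ is strictly increasing, convex and twice continuously differentiable, and tends to $+\infty$ at $1$.*

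Each player's problem is strictly convex. A strategy is its best response if and only if there is a number $\mu$, which we call the *price*, such that for every link
$$\ell_j(y_j)+x_{u,j}\ell_j'(y_j)\ge\mu,\quad\text{with equality if }x_{u,j}>0. \tag{1}$$
The game is *symmetric* if all demands are equal.

### 2.3 Nash equilibrium

The Nash equilibrium is unique [9, Theorem 2.1]. In a symmetric game, all players therefore use the same strategy, at a common price $\mu^*$. A link is *marginal* if $\ell_j(0)=\mu^*$. By (1) with $x_{u,j}=y_j/K$, the price $\mu^*$ determines the loads, and hence the demand. So a marginal link exists for at most $S$ values of the common demand.

### 2.4 Best response dynamics

The players best-respond in a fixed cyclic order, and $K$ consecutive moves form a *round*. From now on, $x_{t,j}$ denotes the flow placed on link $j$ at move $t$. The loads after the successive moves are then $y_j=\sigma x_j$.

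An *attracting cycle* is an asymptotically stable periodic orbit of the one-round map that is not a fixed point. If one exists, the dynamics fails to converge from a nonempty open set of profiles.

## 3. THE PRESCRIBED-PRICE APPROACH

The links interact only through the price. We shall prescribe the price at each move and examine each link separately.

For the moment, a *link* is any convex $C^2$ function $\ell$ on an open interval with $\ell'>0$. Negative values are allowed, since adding one constant to all latencies changes no best response. By (1), only the values of $\ell$ near the visited loads matter. Lemma 4 will bring us back to Assumption 1.

A *response* of $\ell$ to a periodic price $\mu$ is a sequence $x\ge0$ of the same period such that $x_t$, $y_t=(\sigma x)_t$ and $\mu_t$ satisfy (1) for all $t$. If $x$ is a response of $\ell$, then $wx$ is a response of $\ell(\cdot/w)$. We call the latter the link $\ell$ *with weight* $w$.

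### 3.1 Properties of a single link

**Lemma 1.** *Let $d_t=-\theta_t(d_{t-1}+\dots+d_{t-K+1})$, where $0\le\theta_t\le q<1$. Put $V_t=\sum_{i=0}^{K-1}|d_{t-i}|+\bigl|\sum_{i=0}^{K-1}d_{t-i}\bigr|$. Then $V_{t+1}\le V_t$ and $V_{t+K}\le(1-(1-q)^K)V_t$.*

*Proof.* Form a vector from the latest $d$ of each player, together with a coordinate $0$ equal to minus their sum. It has sum zero and 1-norm $V_t$. A move of player $u$ adds coordinates $u$ and $0$, then gives a fraction $\theta_t$ of the result to $u$ and the rest to $0$. This is multiplication by a column-stochastic matrix. In the product over $K$ moves, every entry of row $0$ is at least $(1-q)^K$. Doeblin's contraction estimate gives the claim. □

**Proposition 1.** *In a symmetric game without a marginal link, the Nash equilibrium is locally asymptotically stable.*

*Proof.* Near the equilibrium, the unused links are empty after one round, so we may discard them. On the others, put $h_j=2\ell_j'+x_j\ell_j''$ and $\theta_j=(\ell_j'+x_j\ell_j'')/h_j\in[1/2,1)$, evaluated at the equilibrium.

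By (1), the derivative of any player's best response with respect to the total flow of the others is $-\Pi\Theta$. Here $\Theta=\operatorname{diag}(\theta_j)$, and $\Pi$ is the projection onto zero-sum vectors that is orthogonal for the weights $h_j$. On zero-sum vectors, $\Pi\Theta$ is self-adjoint with eigenvalues in $[1/2,1)$. In an eigenbasis, the linearized dynamics splits into recursions covered by Lemma 1. □

**Lemma 2.** *The link $\ell(y)=b+y$ has a unique response $x$ to each periodic price $\mu$, and $x$ is continuous in $(\mu,b)$. With $y=\sigma x$ and $\Delta=(1-\tau)y=(1-\tau^K)x$,*
$$x=(\mu-b-y)_+,\qquad b+y\le\max(b,\max\mu),\qquad \|\Delta\|_2^2\le\langle\mu,\Delta\rangle. \tag{2}$$

*Proof.* Condition (1) is the first formula in (2). Equivalently, $x_t=\frac12(\mu_t-b-x_{t-1}-\dots-x_{t-K+1})_+$. Differences of solutions satisfy Lemma 1 with $q=1/2$. The contraction principle gives existence, uniqueness and continuity.

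If $b+y_t>\max\mu$, then $x_t=0$, so $y_{t-1}\ge y_t$. By induction and periodicity, $x=0$. This proves the second formula.

Finally, $\Delta_t\le0$ whenever $x_t=0$, so $\mu_t\Delta_t\ge(b+y_t+x_t)\Delta_t$ for all $t$. Take means, using $\bar\Delta=0$ and $\langle y,\Delta\rangle=\langle x,\Delta\rangle=\frac12\|\Delta\|_2^2$. □

### 3.2 From a price to a cycle

If the total load of some links falls when the price rises, one more link closes the loop. It can also make the resulting orbit attracting.

**Lemma 3.** *Let the links $\ell_1,\dots,\ell_{S-1}$ have responses $x_j$ to a nonconstant periodic price $\mu$. Suppose that $\sum_jy_j=Y-\mu/R$ for constants $Y$ and $R>0$. Let $B>\|\mu\|_\infty$. Let $P$ be smooth and nondecreasing, with values in $[\min\mu,\max\mu]$, and equal to $\mu_t$ near $\mu_t/R$ for each $t$. Add the link*
$$\ell_0(y)=-B+\frac1\lambda\int_0^{y-K\lambda+Y}(B+P(s))\,ds. \tag{3}$$
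*There is $\eta>0$ such that, for all large $\lambda$ and all demands within $\eta$ of $\lambda$, the dynamics has an attracting cycle. Its flows on each link $j\ge1$ are $x_j+O(1/\lambda)$.*

*Proof.* Describe a profile by the flows of the last $K$ moves on the links $j\ge1$; the remaining traffic is on link $0$. The sequences $x_j$ give a *reference* profile at each time. Measure distances by summing the norm $V$ of Lemma 1 over the links $j\ge1$. Consider profiles within $2\eta$ of the reference.

Let $\xi_j(\mu',s)$ be the flow that solves (1) on link $j\ge1$ at price $\mu'$, when the other players send $s$. Near the reference values, $\xi_j$ is well defined and Lipschitz. It is nonincreasing in $s$, with a Lipschitz constant $q<1$ in that variable. Indeed, wherever it is positive,
$$-\partial_s\xi_j=\frac{\ell_j'+\xi_j\ell_j''}{2\ell_j'+\xi_j\ell_j''}.$$

For small $\eta$, the upper limit in (3) at move $t$ lies in the interval where $P=\mu_t$. The mover's flow on link $0$ is $\lambda+O(1)$. Its marginal cost there is therefore $\mu_t+\Psi_t/\lambda$. Here $\Psi_t$ is an affine function of the new profile and of the numbers $\lambda_u-\lambda$, with coefficients independent of $\lambda$.

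Substitute the flows $\xi_j(\mu',\cdot)$ into $\Psi_t$. For large $\lambda$, the contraction principle solves $\mu'=\mu_t+\Psi_t/\lambda$. The solution is $\mu_t+O(1/\lambda)$, and has Lipschitz constant $O(1/\lambda)$ in the old profile. By (1), it gives the best response.

Link by link, the deviation of a trajectory from the reference thus obeys the recursion of Lemma 1, up to errors $O(1/\lambda)$. The difference of two trajectories obeys it up to errors $O(1/\lambda)$ times their distance. For large $\lambda$, each round therefore maps the $\eta$-ball around the reference into the next such ball, and contracts distances.

This yields an asymptotically stable periodic orbit within $O(1/\lambda)$ of the reference. Some $x_j$ is not $K$-periodic, since otherwise all loads, and hence $\mu$, would be constant. So the orbit is not a fixed point when $\lambda$ is large. □

**Lemma 4.** *Consider finitely many affine links with $\ell(0)>0$, each on a bounded interval $[0,y^+]$. Consider also at most six links, each on an interval $[y^-,y^+]$ with $0<y^-<y^+\le1.01\,y^-$ and $y^-\ell'(y^-)\ge10\,\ell(y^-)>0$. There is one function $\phi$ satisfying Assumption 1 such that each link has the form $\pi_j\phi(y/r_j)$ on its interval.*

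*Proof.* See Appendix A. □

## 4. NON-CONVERGENCE OF BEST-RESPONSE DYNAMICS

Our main result is the following.

**Theorem 1.** *There are integers $S$ and $K_0$ with the following property. For every $K\ge K_0$, there is a symmetric game with $K$ players and $S$ links, whose cost function depends on $K$ and satisfies Assumption 1, such that:*

*(a) the sequential best-response dynamics has an attracting cycle;*

*(b) the Nash equilibrium is locally asymptotically stable;*

*(c) statement (a) remains true for all demand vectors close enough to the given one, under each of the $K!$ orders of play.*

Theorem 4 of [2] derives global convergence from Conjecture 1 of that paper. The conjecture is therefore false for these values of $K$ and $S$.

Theorem 1 rests on the next result. As $K\to\infty$, call a link *narrow* if, over the range of its loads, $\max y/\min y\to1$, $\ell(y)=O(K)$ and $y\ell'(y)/K\to\infty$.

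**Theorem 2.** *There is an integer $J$ such that, for every large $K$, there exist a nonconstant periodic price $\mu$, a number $R>0$, and $J+5$ links with responses to $\mu$ satisfying $\sum_jy_j\equiv-\mu/R$. Moreover, $\|\mu\|_\infty=o(K)$, $J$ of the links are affine with $\ell(0)=O(K)$, and the other five are narrow.*

*Proof of Theorem 1.* Apply Lemma 3 with $B=K$ and $\lambda$ large. The new link is narrow, because its loads are close to $K\lambda$, with $\ell_0\approx-K$ and $y\ell_0'\approx K(K+P)$.

Add a large fixed multiple of $K$ to all latencies. For large $K$, Lemma 4 applies on slightly enlarged ranges of loads. By (1), the best responses near the cycle are unchanged. We get a game with $S=J+6$ links, which has an attracting cycle for all demands within $\eta$ of $\lambda$. Changing the order of play only permutes the demands.

Finally, choose a common demand within $\eta/2$ of $\lambda$ for which no link is marginal, and apply Proposition 1. □

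The rest of this section proves Theorem 2. Throughout, $K\to\infty$, and $C$ denotes constants independent of $K$.

### 4.1 Three resonant waves

Put
$$M=\lfloor K^{1/3}\rfloor,\quad Q=\Bigl\lceil \frac K{M-1}\Bigr\rceil,\quad N=K^{30},\quad n=KN+Q,\quad h=\frac MK,\quad R=\frac{MN}{6Q}.$$
All sequences will have period $n$. Let
$$m_1=MN+1,\quad m_2=(M+1)N+1,\quad m_1'=MQ-K,\quad m_2'=(M+1)Q-K.$$
For $k\in\mathbb Z^2$, define
$$\omega(k)=2\pi(k_1m_1+k_2m_2)/n,\qquad \varepsilon(k)=2\pi(k_1m_1'+k_2m_2')/n.$$

We have $Km_1+m_1'=Mn$, $Km_2+m_2'=(M+1)n$ and $m_1m_2'-m_2m_1'=n$. So the pairs $(m_i,m_i')$ form a basis of the lattice $\{(m,m'):n\text{ divides }Km+m'\}$. Consequently $e^{-\mathrm iK\omega(k)}=e^{\mathrm i\varepsilon(k)}$, and the set
$$\mathcal K=\{k:\ \omega(k),\varepsilon(k)\in(-\pi,\pi]\}$$
labels each $n$-periodic character $e^{\mathrm i\omega(k)t}$ exactly once. We call $k$ its *frequency*. The angle $\omega$ measures the variation from one player to the next, and $\varepsilon$ the variation from one round to the next.

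Since $m_1'=Q+O(M)$ and $M=o(Q)$, we have, uniformly in $k$,
$$(\omega(k),R\varepsilon(k))=2\pi h\Bigl(k_1+k_2,\ \frac{k_1+2k_2}6\Bigr)+o(h|k|). \tag{4}$$
Each fixed $k$ thus lies in $\mathcal K$ for large $K$.

The three waves have frequencies $k^1=(1,0)$, $k^2=(0,1)$ and $k^3=k^1+k^2$. Put $\omega_i=\omega(k^i)$ and $\kappa_i=\omega_i/(R\varepsilon(k^i))$. By (4),
$$(\kappa_1,\kappa_2,\kappa_3)\to(6,3,4).$$

Let $\nu_0=1/R$. Fix numbers $3<\nu_1<4<\nu_2<6<\nu_3<\nu_4$, to be specified in Lemma 6. Fix also irrational numbers $\kappa_4\in(\nu_3,\nu_4)$ and $\kappa_5>\nu_4$. Define $w_0,\dots,w_4$ by
$$\frac{\prod_{i=1}^5(s+\kappa_i)}{\prod_{j=0}^4(s+\nu_j)}=1+\sum_{j=0}^4\frac{w_j}{s+\nu_j}. \tag{5}$$
The $\nu_j$ and the $\kappa_i$ interlace, so the $w_j$ are positive and have positive limits.

We shall build five groups of links, with total flows $x_j\equiv w_j(\mu-\nu_jv_j+hf_j)$ and total loads $y_j\equiv w_jv_j/R$. The sequences $f_j$ are nonlinear terms. The equations to be solved are
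$$v_j\equiv R\sigma(\mu-\nu_jv_j+hf_j)\quad(0\le j\le4),\qquad \mu=-\sum_jw_jv_j. \tag{6}$$
The last one says that $\sum_jy_j\equiv-\mu/R$.

To diagonalize (6), put $e_{ji}=1/(\nu_j-\kappa_i)$ and $W_i=\sum_jw_je_{ji}^2$. By (5), $\sum_jw_je_{ji}=-1$. Subtracting two such identities shows that the five vectors $(e_{ji})_j$ are orthogonal for the weights $w_j$. Given sequences $z_1,\dots,z_5$ of mean zero, set
$$\mu=\sum_iz_i,\qquad v_j=\sum_ie_{ji}z_i,\qquad G_i=\frac1{W_i}\sum_jw_je_{ji}f_j.$$
Then $\nu_jv_j-\mu=\sum_i\kappa_ie_{ji}z_i$ and $f_j=\sum_ie_{ji}G_i$. Hence (6) holds if
$$z_i=H_iG_i\qquad(1\le i\le5), \tag{7}$$
where $H_i$ kills constants and has multiplier $H_i(k)=hR\hat\sigma/(1+\kappa_iR\hat\sigma)$ at $k\neq0$. We write
$$H_ig=(h/\kappa_i)(g-\bar g)+\tilde H_ig.$$

**Lemma 5.** *The multipliers $H_i(k)$ are well defined and have the following properties.*

*(a) For $k\in\mathcal K\setminus\{0\}$,*
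$$|\tilde H_i(k)|\le\frac C{|k|}\min\Bigl\{1,\frac{|1-e^{-\mathrm i\omega(k)}|}h\Bigr\},\qquad |1-e^{-\mathrm iK\omega(k)}|\le\frac{Ch|k|}R.$$

*(b) Fix $k\ne0$. If $i\le3$ and $k=lk^i$, then $H_i(k)\to1/(\mathrm i\gamma_il)$, where $(\gamma_1,\gamma_2,\gamma_3)=(6\pi,3\pi,8\pi)$. Otherwise $H_i(k)\to0$.*

*(c) For fixed $k\ne0$, $\hat\sigma=O(K/N)$ at frequency $k$.*

*Proof.* See Appendix B. □

As $\mathcal K$ has $n$ elements, $\sum_{k\in\mathcal K\setminus\{0\}}|k|^{-2}\le C\log K$. Part (a), with the Cauchy–Schwarz inequality and Parseval's identity, gives
$$\|\tilde H_ig\|_\infty\le C\sqrt{\log K}\,\min\Bigl\{\|g\|_2,\frac{\|(1-\tau)g\|_2}h\Bigr\},\qquad \|(1-\tau^K)\tilde H_ig\|_2\le\frac{Ch}R\|g\|_2. \tag{8}$$

### 4.2 Structure of the links

The links depend on bounded parameters $a_j,q_j$ ($1\le j\le4$) and $\beta_j$ ($0\le j\le4$). The $\beta_j$ are positive and bounded away from zero. We shall only meet sequences $\mu$ and $v_j$ bounded by $C\log K$.

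**Groups 1 to 4.** Each of these consists of one curved link. Put $B_j=\nu_j/(h\beta_j)$ and
$$\alpha_j(v)=1-\frac{\nu_jv-h(a_jv+q_jv^2)}{B_j},\qquad I_j(v)=\int_0^v\frac{ds}{\alpha_j(s)}.$$
For $|v|<K^{1/3}$, the function $\alpha_j$ is decreasing and close to $1$. Given a centre $\bar y_j$, define
$$\ell_j(y)=-B_j+I_j(v)/R,\qquad v=R(y-\bar y_j)/w_j.$$
Then $\ell_j'=1/(w_j\alpha_j)$ is positive and increasing. Equality in (1) reads
$$x_j=w_j\,\alpha_j(v_j)\bigl(\mu+B_j-I_j(v_j)/R\bigr). \tag{9}$$
Define $f_j$ by writing the right side as $w_j(B_j+\mu-\nu_jv_j+hf_j)$. Expanding gives
$$f_j=a_jv_j+q_jv_j^2-\beta_j\mu v_j+O(h\log^3K). \tag{10}$$

**Group 0.** This group consists of affine links. One of them is always used. The other $J$ are used only at high enough prices.

Let $\Lambda$ be the set of midpoints of $J$ equal subintervals of $[-4,4]$. For $p\in\Lambda$, put
$$g^p=(\mu-p)_+,\qquad b_p=p-K\,\overline{g^p}.$$
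Let $x^p$ be the response of the link $b_p+y$ to $\mu$, and let $y^p=\sigma x^p$. Define
$$\Phi(\mu)=\frac{16}J\sum_p(\mu-p)_+,\qquad E=\frac{16}J\sum_p\bigl(\max(\mu,b_p+y^p)-\max(\mu,p)\bigr).$$
The function $\Phi$ is $16$-Lipschitz, and differs from $(\mu+4)^2$ by $O(1/J)$ on $[-4,4]$. By (2),
$$\Phi(\mu)+E\equiv\frac{16}J\sum_p(x^p+y^p),\qquad \|E\|_\infty\le C\log K. \tag{11}$$

The nonlinear term of this group will be $f_0=\beta_0(\Phi(\mu)+E-8\mu)$. The error $E$ will turn out to be negligible, so that $f_0$ acts like $\beta_0\mu^2$.

**The limiting coefficients.** Replace $f_0$ by $\beta_0\mu^2$, drop the error in (10), and replace $\kappa_i,w_j,e_{ji},W_i$ by their limits. Then $G_i$ becomes a polynomial $G_i^\infty(z)$ of degree two. In (12), Lemma 6 and (15), these constants have their limiting values; in particular $e_{0i}=-1/\kappa_i$.

For $\{i,m,m'\}=\{1,2,3\}$, let $D_i$, $A_i$ and $T_i$ be the coefficients of $z_i$, $z_i^2$ and $z_mz_{m'}$ in $W_iG_i^\infty$. Put $\Pi_j=e_{j1}e_{j2}e_{j3}$. Since $e_{ji}(e_{jm}+e_{jm'})=\Pi_j(2\nu_j-13+\kappa_i)$, we obtain, with sums over $1\le j\le4$,
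$$\begin{aligned}
D_i&=\sum_jw_ja_je_{ji}^2,\\
A_i&=-\frac{w_0\beta_0}{\kappa_i}+\sum_jw_j\bigl(q_je_{ji}^3-\beta_je_{ji}^2\bigr),\\
T_i&=-\frac{2w_0\beta_0}{\kappa_i}-\kappa_i\sum_jw_j\beta_j\Pi_j+\sum_jw_j\Pi_j\bigl(2q_j-(2\nu_j-13)\beta_j\bigr).
\end{aligned} \tag{12}$$
Write $c=(D_1,D_2,D_3,T_1,T_2,T_3)$, and set
$$c^*=(0,0,0,-2\gamma_1W_1,-2\gamma_2W_2,2\gamma_3W_3).$$

**Lemma 6.** *For a suitable choice of $\nu_1,\dots,\nu_4$, every $c$ near $c^*$ is realized with $A_1=A_2=A_3=0$ and all $\beta_j>0$, by parameters that are affine functions of $c$.*

*Proof.* As functions of $\nu_j$, the four quantities $e_{j1}^3,e_{j2}^3,e_{j3}^3,\Pi_j$ are linearly independent, as their poles show. So are $e_{j1}^2,e_{j2}^2,e_{j3}^2$. For generic $\nu_1,\dots,\nu_4$ in the prescribed intervals, the corresponding $4\times4$ and $4\times3$ matrices therefore have full rank. The second matrix lets us prescribe the $D_i$ through the $a_j$.

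There are unique numbers $F,F',F''$ such that $T_i=-F/\kappa_i-F'\kappa_i+F''$ for $i=1,2,3$. Near $c^*$ we have $T_3>\max(T_1,T_2)$, and $\kappa_3$ lies between $\kappa_2$ and $\kappa_1$. So this function of $\kappa_i$ is not convex, which means that $F>0$. Take $\beta_0=F/(2w_0)$.

Next, $\Pi_1>0>\Pi_2$. Take $\beta_3=\beta_4=1$ and $\beta_2$ a large constant. The equation $\sum_jw_j\beta_j\Pi_j=F'$ then gives $\beta_1>0$.

Finally, the first matrix lets us choose the $q_j$ so that $A_1=A_2=A_3=0$ and the last sum in (12) equals $F''$. □

**Remark 1.** Both kinds of link enter the sign pattern $T_1,T_2<0<T_3$. The links that are not always used provide the concave term $-F/\kappa_i$. The curved links provide the affine term that puts its maximum at the middle wave.

### 4.3 The fixed point

Let $\delta\le1/3$ be small, and put $L=\lceil\delta^{-4}\rceil$ and $J=\lceil\delta^{-2}\rceil$. In this subsection, $C$ does not depend on $\delta$, and $K$ is large depending on $\delta$.

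For $i\le3$, call the frequencies $lk^i$ with $1\le|l|\le L$ *resonant* for $i$. For $i=4,5$, no frequency is resonant. We look for real sequences $z_i=z_i^*+z_i'+z_i''$ with
$$z_1^*=\cos\omega_1t,\qquad z_2^*=\cos\omega_2t,\qquad z_3^*=\sin\omega_3t,\qquad z_4^*=z_5^*=0.$$
Here $z_i'$ contains only resonant frequencies with $|l|\ge2$, and $z_i''$ only nonzero nonresonant frequencies. The unknown $(c,z',z'')$ ranges over the compact convex set $\mathcal C$ defined by
$$|c-c^*|\le\delta,\qquad\|z_i'\|_\infty\le\delta,\qquad\|z_i''\|_4\le\delta^2,\qquad\|z_i''\|_\infty\le\log K.$$
The parameters of the links are given by Lemma 6. Put $\mu^\circ=\sum_i(z_i^*+z_i')$, so that $|\mu^\circ|\le4$.

We cannot yet control $E$, so we introduce a cutoff. Let $\chi\in[0,1]$ be a continuous function of $\max_i\|H_iE\|_\infty$, equal to $1$ below $\delta^3/L$ and to $0$ above $2\delta^3/L$. Set
$$f_0=\beta_0\bigl[\chi\,(\Phi(\mu)+E)+(1-\chi)(\mu^\circ+4)^2-8\mu\bigr]. \tag{13}$$
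By Lemma 2, the $G_i$ are continuous on $\mathcal C$.

**Lemma 7.** *If $\delta$ is small enough, then for all large $K$ some point of $\mathcal C$ satisfies (7).*

*Proof.* Write $G_i=G_i^\circ+(w_0e_{0i}\beta_0/W_i)\chi E$. We have $\|\mu-\mu^\circ\|_4\le5\delta^2$. The properties of $\Phi$ and (10) therefore give, on $\mathcal C$,
$$\|G_i^\circ-G_i^\infty(z^*+z')-\text{const}\|_2\le C\delta^2,\qquad\|G_i^\circ\|_2\le C,\qquad\|G_i^\circ\|_\infty\le C\log^2K. \tag{14}$$
Also $\|\chi H_iE\|_\infty\le2\delta^3/L$. Both the resonant and the nonresonant part of $\chi H_iE$ are thus uniformly $O(\delta^3)$.

*Resonant part.* Let $\{i,m,m'\}=\{1,2,3\}$. For large $K$, the frequencies that occur in $G_i^\infty(z^*+z')$ all lie in $\mathcal K$. Only the monomials $z_i$, $z_i^2$ and $z_mz_{m'}$ can produce a nonzero multiple of $k^i$. The coefficient of $z_i^2$ vanishes.

A sum $l_1k^m+l_2k^{m'}$ is a multiple of $k^i$ only if $|l_1|=|l_2|$. So the products $z_m^*z_{m'}'$ contribute nothing. The terms $z_m'z_{m'}'$ and $D_iz_i'$ are $O(\delta^2)$.

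What remains is $D_iz_i^*$, together with the resonant part of $T_iz_m^*z_{m'}^*$. The latter is $\frac12T_i\sin\omega_it$ for $i=1,2$, and $\frac12T_3\cos\omega_3t$ for $i=3$.

By Lemma 5, $|H_i(lk^i)|\le C/|l|$ for $1\le |l|\le L$. Hence an $L^2$ error $O(\delta^2)$ produces a uniform error $O(\delta^2)$ in the resonant part of $H_iG_i$. By Lemma 5(b), this part is uniformly $Z_i(c)+O(\delta^2)$, where
$$Z_i(c)=\frac{D_i\sin\omega_it-\frac12T_i\cos\omega_it}{\gamma_iW_i}\quad(i=1,2),\qquad Z_3(c)=\frac{-D_3\cos\omega_3t+\frac12T_3\sin\omega_3t}{\gamma_3W_3}. \tag{15}$$
The map $Z=(Z_1,Z_2,Z_3)$ is a linear isomorphism onto the triples of sinusoids with frequencies $\pm k^1,\pm k^2,\pm k^3$. Its inverse is bounded independently of $K$, and $Z_i(c^*)=z_i^*$.

*Nonresonant part.* The term $h/\kappa_i$ of $H_i$, applied to $G_i^\circ$, contributes $O(hL\log^2K)=o(1)$ uniformly. By (8) and (14), the term $\tilde H_i$ contributes at most $C\sqrt{\log K}$ uniformly. By the Hausdorff–Young and Hölder inequalities, its contribution in $L^4$ is at most
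$$\Bigl(\sum_{k\text{ nonresonant}}|\tilde H_i(k)|^4\Bigr)^{1/4}\|G_i^\circ\|_2\le CL^{-3/4}+o(1).$$
Here we used Lemma 5(b) and dominated convergence, with the summable bound $C|k|^{-4}$. The nonresonant part of $H_iG_i$ therefore has $L^4$ norm at most $C\delta^3+o(1)$, and uniform norm at most $\log K$.

*The map.* Replace $z_i''$ by the nonresonant part of $H_iG_i$, and $z_i'$ by its resonant part with $|l|\ge2$. Let $\Omega_i$ be its resonant part with $|l|=1$. Replace $c$ by
$$c+Z^{-1}\bigl((z_i^*-\Omega_i)_{i\le3}\bigr)=c^*+O(\delta^2).$$
For small $\delta$, the estimates above show that this continuous map sends $\mathcal C$ into itself. Brouwer's theorem gives a fixed point. There $\Omega_i=z_i^*$, so (7) holds. □

### 4.4 Proof of Theorem 2

Fix $\delta$, and hence $J$, and take the solution given by Lemma 7. Constants may now depend on $\delta$. Put
$$x^{\rm lin}=K+(1+\sigma)^{-1}\mu,\qquad y^{\rm lin}=\sigma x^{\rm lin}.$$
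These sequences satisfy (1) with equality for the link $\ell(y)=y-K-K^2$.

Equation (6) for $j=0$ reads $(1+\sigma)v_0/R\equiv\sigma(\mu+hf_0)$. Use (11), (13) and the identity $\sigma(x^p+y^p)=(1+\sigma)y^p$. We get
$$\frac{v_0}R\equiv(1-8h\beta_0)\,y^{\rm lin}+h\beta_0\chi\frac{16}J\sum_py^p+h\beta_0(1-\chi)\,\sigma(1+\sigma)^{-1}(\mu^\circ+4)^2. \tag{16}$$
Since $\|\mu\|_2\le C$, we have $|b_p|\le CK$. By (2), it follows that
$$0\le x^p\le y^p\le CK. \tag{17}$$

**Lemma 8.** *At this solution, $\max_i\|H_iE\|_\infty\to0$. Hence $\chi=1$ for large $K$.*

*Proof.* See Appendix C. □

Give the link $y-K-K^2$ the weight $w_0(1-8h\beta_0)$, and each link $b_p+y$ the weight $16w_0h\beta_0/J$. By (16) with $\chi=1$, their total load is $w_0v_0/R$ up to a constant.

By (16) and (17), $y^{\rm lin}=K^2+O(hK)$. Therefore $x^{\rm lin}=K+\mu-(y^{\rm lin}-K^2)$ is positive. So it is a response, and its link is narrow.

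For $1\le j\le4$, define $x_j$ by (9) and choose the centre $\bar y_j=K\bar x_j$. By (6), $\sigma x_j=\bar y_j+w_jv_j/R$. Since $x_j\sim w_jB_j>0$, the sequence $x_j$ is a response of $\ell_j$. This link is narrow, because $B_j$ has order $K^{2/3}$ and $y\ell_j'\sim KB_j$.

The last equation of (6) shows that the total load of these $J+5$ links is $-\mu/R$ up to a constant. Finally, $\|\mu\|_\infty\le C\log K$. The price is nonconstant, since it lies within $O(\delta)$ of $z_1^*+z_2^*+z_3^*$ in $L^2$. □

**Remark 2.** We have not computed $S$ or $K_0$, and the proof would give large values. The smallest numbers of identical players and of links that allow a cycle remain open. Theorem 1 also makes no claim about a prescribed cost function, such as the M/M/1 delay.

## APPENDIX

## A. PROOF OF LEMMA 4

Set $\phi(\rho)=1+A\rho$ on $[0,0.1]$. An affine link $b+y/w$ is obtained with $\pi_j=b$ and $r_j=Abw$. For large $A$, the intervals of all affine links fall into this first piece.

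For the $i$-th remaining link, choose $r_j$ so that $y^-/r_j=(i+1)/10$. Define $\phi(\rho)=\ell(r_j\rho)/\pi_j$ on $[y^-/r_j,y^+/r_j]$. Consecutive pieces are separated by gaps longer than $0.09$.

At the left end of each new piece, $\phi'/\phi\ge10/0.7>1/0.09$. The tangent there is thus negative at the end of the previous piece, and passes below the graph. Choose the $\pi_j$ successively so small that each new piece also starts above the last tangent of the previous one.

To bridge a gap, we need a continuous $\phi''\ge0$ with prescribed end values, integral and barycentre. The two strict tangent inequalities say that the integral is positive and that the barycentre lies inside the gap. Such a function therefore exists.

After the last piece, extend $\phi$ as a convex $C^2$ function that tends to $+\infty$ at $1$. Since $\phi'\ge A>0$, Assumption 1 holds. □

## B. PROOF OF LEMMA 5

Fix $k\in\mathcal K\setminus\{0\}$ and write $\kappa=\kappa_i$. Put
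$$U=\sin(\omega/2)\ne0,\qquad V=R\sin(\varepsilon/2),\qquad\psi=(\omega+\varepsilon)/2.$$
By (4), $|U|+|V|$ lies between two constant multiples of $h|k|$. This gives the second bound in (a), since $|1-e^{-\mathrm iK\omega}|=2|V|/R$.

We have $R\hat\sigma=-e^{\mathrm i\psi}V/U$. With $\mathcal D=\kappa V-Ue^{-\mathrm i\psi}$, it follows that
$$H_i(k)=\frac{hV}{\mathcal D},\qquad|\tilde H_i(k)|=\frac{h|U|}{\kappa|\mathcal D|}.$$

If $UV\le0$, then $|\psi|\le\pi/2$, so $|\mathcal D|^2\ge\kappa^2V^2+U^2$. If $UV>0$, then $|\omega|/2\le|\psi|\le\pi$, so
$$|\mathcal D|^2=(\kappa V-U)^2+4\kappa UV\sin^2(\psi/2)\ge(\kappa V-U)^2+\kappa|V||U|^3.$$
One of $\kappa|V|$ and $|\kappa V-U|$ is at least $|U|/2$. In all cases we therefore have
$$|\mathcal D|\ge(|\kappa V-U|+U^2)/C>0.$$

If $|\kappa V-U|\ge|U|$, then $|\mathcal D|\ge h|k|/C$, and $|\tilde H_i(k)|\le C|U|/|k|$. Otherwise $|V|\le C|U|$, so $|U|\ge h|k|/C$, and $|\tilde H_i(k)|\le Ch/|U|\le C/|k|$. Both cases give the first bound in (a).

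For (b), fix $k$. By (4),
$$\frac{\mathcal D}{\pi h}\to(\lim\kappa_i)\frac{k_1+2k_2}6-(k_1+k_2).$$
As $\kappa_4$ and $\kappa_5$ are irrational, this limit is nonzero unless $i\le3$ and $k$ is a multiple of $k^i$. When it is nonzero, $H_i(k)=O(h)$.

If $k=lk^i$, the definition of $\kappa_i$ gives $\kappa V=U(1+O(h^2))$. Hence $H_i(k)=h/\bigl(\kappa(\mathrm i\psi+O(h^2))\bigr)$. Moreover $\psi\sim l\omega_i/2$, with $\omega_1\sim\omega_2\sim2\pi h$ and $\omega_3\sim4\pi h$. This proves (b).

For (c), note that
$$k_1m_1+k_2m_2=N\bigl((k_1+k_2)M+k_2\bigr)+k_1+k_2.$$
For fixed $k\neq0$ and large $K$, this has modulus at least $N/2$. So $|U|\ge1/(CK)$, and $|\hat\sigma|=|V|/(R|U|)=O(hK/R)=O(K/N)$. □

## C. PROOF OF LEMMA 8

The proof has three steps.

**The loads vary slowly.** The left side of (16) is uniformly $O(K/N)$. Its last term is a constant plus $O(K/N)$ by Lemma 5(c), because $(\mu^\circ+4)^2$ involves a fixed finite set of frequencies.

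Put $\Delta^{\rm lin}=(1-\tau)y^{\rm lin}$ and $\Delta^p=(1-\tau)y^p$. Apply $1-\tau$ to (16) and take the inner product with $\mu$. By (2), each $\langle\mu,\Delta^p\rangle$ is nonnegative. Since $\mu\equiv x^{\rm lin}+y^{\rm lin}$, the computation in Lemma 2 gives $\langle\mu,\Delta^{\rm lin}\rangle=\|\Delta^{\rm lin}\|_2^2$, whatever the sign of $x^{\rm lin}$. Therefore
$$\|\Delta^{\rm lin}\|_2^2\le CK/N=CK^{-29}.$$

Now $(1-\tau^K)\mu=(1+\sigma)\Delta^{\rm lin}$, so $\|(1-\tau^K)\mu\|_2\le CK^{-13}$. By (2) and (17),
$$\|\Delta^p\|_2^2\le\langle\mu,(1-\tau^K)x^p\rangle\le\|(1-\tau^K)\mu\|_2\,\|x^p\|_2\le CK^{-12}. \tag{18}$$

**Averages over one round are close to the mean.** Fix $p$ and write $g=g^p$. Put $\zeta=\sigma g/K-\bar g$.

By (11) and (14), $\|G_i\|_2\le C\log K$ and $\|G_i\|_\infty\le C\log^2K$. By (7), $\mu$ therefore differs from $\tilde\mu=\sum_i\tilde H_iG_i$ by $O(h\log^2K)$ uniformly.

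Let $\tilde g=(\tilde\mu-p)_+$. The positive part is $1$-Lipschitz, so (8) gives $\|(1-\tau^K)\tilde g\|_2\le Ch(\log K)/R$. At every nonzero frequency, $|\hat\sigma|\le\frac n4|1-e^{-\mathrm iK\omega}|$. It follows that
$$\|\zeta\|_2\le\frac n{4K}\cdot\frac{Ch\log K}R+Ch\log^2K\le\frac{C\log K}M. \tag{19}$$

**The response $x^p$ is close to $g$.** Write $x=x^p$ and $s=b_p+y^p-p$. Then
$$x=(\mu-p-s)_+,\qquad s=\sigma x-K\bar g=\sigma(x-g)+K\zeta.$$
Let $\sigma^*$ be the adjoint of $\sigma$. By (18), both $\sigma s$ and $\sigma^*s$ differ from $Ks$ by at most $K^2\|\Delta^p\|_2\le CK^{-4}$ in $L^2$.

By (2), $s\le C\log K$. From $x\ge\mu-p-s$ we get $s+\sigma s\ge-CK\log K$, that is,
$$(K+1)s\ge-CK\log K-(\sigma s-Ks).$$
These two bounds give $\|s\|_2\le C\log K$.

Pointwise, $(x-g)^2\le-(x-g)s$. Hence
$$K\|x-g\|_2^2\le-\langle\sigma(x-g),s\rangle+CK^{-3}=-\|s\|_2^2+K\langle\zeta,s\rangle+CK^{-3}.$$
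With (19), this yields
$$\|x^p-g^p\|_2\le C(\log K)/\sqrt M. \tag{20}$$

To conclude, write $s^p$ for $s$ and observe that $E=\frac{16}J\sum_p\bigl((x^p-g^p)+s^p\bigr)$. The term $h/\kappa_i$ of $H_i$ contributes $O(h\log K)$ to $H_iE$, by (11). By (8), (18) and (20),
$$\|\tilde H_iE\|_\infty\le C\sqrt{\log K}\,\Bigl(\frac{\log K}{\sqrt M}+\frac{K^{-6}}h\Bigr)\to0.\qquad\square$$
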